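# Fast misclassification rates for 1-bit matrix completion over the max-norm ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of binary entries of an $M\times m$ matrix, $M\ge m$, from $n$ observations in a logistic model with bounded max-norm. Under the low-noise assumption, the known bound on the misclassification excess risk is $\sqrt{M/n}$. We ask whether this square root is necessary, and find that the answer depends on the shape of the matrix and on computation. We construct a polynomial-time classifier with excess risk of order
$$\frac Mn\log\frac{en}{M}+\frac{(Mm)^{1/4}}{\sqrt n}.$$
The first term is the minimax rate, including its logarithm. It dominates for tall matrices, where we also show that max-norm constrained maximum likelihood can remain at $\sqrt{M/n}$. The second term reflects a computational barrier. For square matrices, the planted clique conjecture implies that no polynomial-time method improves the exponent $1/2$. For rectangular matrices, we give a matching reduction from a testing problem on which low-degree polynomials provably fail.

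## 1 Introduction

Matrix completion seeks to fill in a large matrix from a small sample of its entries. This is possible when the matrix has low rank or is close to a matrix that does (Candès & Recht, 2009). In votes, surveys and ratings, each observation is often a single bit. Davenport et al. (2014) modelled these bits through a link function and maximized the likelihood over a nuclear-norm ball. Cai and Zhou (2013) used the smaller max-norm ball. Both balls contain matrices of arbitrary rank, and they have the same minimax rate of estimation.

With binary data, the practical goal is usually to predict an unseen response. The relevant loss is then the misclassification excess risk, the probability of a wrong prediction minus that of the Bayes classifier. This loss can decay quickly under a low-noise assumption, which keeps the response probabilities away from $1/2$.

Write $d=M+m$. Under this assumption, Mai (2023) obtained the rate $\sqrt{rd/n}$ for the max-norm estimator and $rd/n$ for nuclear-norm penalization, where $r$ is the rank. The second bound needs exact low rank. The first extends to the whole max-norm ball, which is the class the estimator was designed for. We ask whether the square root on that class is due to the analysis, to the estimator, or to the problem.

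### Related works and contributions

Other misclassification bounds for 1-bit matrix completion appear in Cottet and Alquier (2018), Alquier et al. (2019) and Alaya and Klopp (2019). Where these are fast, they scale with the rank. For the max-norm ball, margin bounds give $d/n$ up to logarithms when the labels are noiseless (Srebro et al., 2010; Herbster et al., 2016). They give no fast rate for the excess risk when the Bayes risk is positive.

For tall matrices of exactly low rank, the Gram matrix reveals the right singular vectors from about $\sqrt{Mm}$ uniformly sampled entries (Montanari & Sun, 2018; Cai et al., 2021). See also Cao et al. (2023) and Zhang et al. (2026). Computational gaps are predicted for block models with many communities (Decelle et al., 2011). For margin halfspaces with random label flips, Diakonikolas et al. (2023) prove a quadratic gap in the statistical query model.

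Our contributions are as follows.

- We give a polynomial-time classifier that improves on $\sqrt{M/n}$ by a power of the aspect ratio, down to the minimax rate (Theorems 1 and 2). This is the main result. To our knowledge, it is the first efficient method that beats the estimation rate on the max-norm ball with noisy labels.
- We prove that the max-norm likelihood estimator can be as slow as $\sqrt{M/n}$ in a regime where our classifier is minimax (Theorem 3).
- We determine the minimax rate, and show that no improvement is possible on the nuclear-norm ball (Theorem 4).
- We give conditional lower bounds that match the additional term in our rate (Theorems 5 and 6).

### Notation and organization of the paper

The operator, Frobenius, nuclear and entrywise maximum norms are $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_\infty$. The max-norm $\|A\|_{\max}$ is the minimum, over factorizations $A=UV^\top$, of the largest row norm of $U$ times the largest row norm of $V$. For $M\times m$ matrices we put $|A|_p^p=(Mm)^{-1}\sum_{ij}|A_{ij}|^p$. Scalar functions act entrywise, $\circ$ is the entrywise product, $\mathbf 1$ is the all-ones matrix, and $\operatorname{sign}(0)=1$.

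Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model and Method

### 2.1 One-bit matrix completion

Let $X^*\in\mathbb R^{M\times m}$. After transposing if necessary, $M\ge m$. We assume $M\le n\le Mm$ and write $D=n/M$ for the mean number of observations per row.

The positions $\omega_1,\dots,\omega_n$ are independent and uniform on $[M]\times[m]$. Given the positions, the labels $Y_t\in\{\pm1\}$ are independent, with
$$\mathbb P(Y_t=1)=f(X^*_{\omega_t}),\qquad f(x)=\frac{e^x}{1+e^x}.$$
Thus $Y_t$ has conditional mean $\tau(X^*_{\omega_t})$, where $\tau(x)=\tanh(x/2)$.

For $\gamma>0$ and $r\ge1$, put $\rho=\gamma\sqrt r$ and
$$K_{\max}=\{X:\|X\|_\infty\le\gamma,\ \|X\|_{\max}\le\rho\},\qquad K_*=\{X:\|X\|_\infty\le\gamma,\ \|X\|_*\le\rho\sqrt{Mm}\}.$$
Here $r$ only sets the radius. No assumption is made on the rank.

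Throughout, $\omega$ is a uniform position independent of the data. A classifier $\hat\eta\in\{\pm1\}^{M\times m}$ has excess risk
$$\operatorname{excess}(\hat\eta)=\mathbb E\big[\,|\tau(X^*_\omega)|\,1\{\hat\eta_\omega X^*_\omega<0\}\big].$$

### 2.2 On the estimation error

Let $\hat X^{(2)}$ maximize the likelihood over $K_{\max}$. If $X^*\in K_{\max}$ and $n>2$, Theorem 3.1 of Cai and Zhou (2013) gives, with probability at least $1-p$,
$$|\hat X^{(2)}-X^*|_2^2\le C_\gamma\Big(\sqrt{rd/n}+\sqrt{\log(4/p)/n}\Big).\tag{1}$$
Their Theorem 3.2 shows that $\sqrt{rd/n}$ is minimax for this loss, under conditions on the radius. A faster classification rate therefore calls for a different kind of bound. We will control the proportion of entries on which the error is large.

### 2.3 A smoothing estimator

We first learn a linear smoother for the columns, and then apply it to each row.

**Smoothing routine.** The input consists of three batches for each row $i$. Each batch contains $q$ pairs $(J,Z)\in[m]\times[-1,1]$. For $s=1,2,3$, form
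$$A_s=\frac mq\sum_{i=1}^M\ \sum_{(J,Z)\text{ in batch }s\text{ of row }i}Z\,e_ie_J^\top .$$
For real $k>0$, let
$$\mathcal S_k=\{S\in\mathbb R^{m\times m}:0\preceq S\preceq I,\ S_{jj}\le k/m\text{ for all }j\},\qquad \hat S_k\in\arg\max_{S\in\mathcal S_k}\operatorname{tr}(A_1SA_2^\top).$$
Define
$$\nu=\frac{(m/M)^{1/4}}{\sqrt q},\qquad t_l=2^{-l},\qquad k_l=\min\Big\{\frac{q\,t_l^2}{16\log(eq)},\frac1\nu\Big\}.$$
Start from $\tilde F^0=0$. For $l=1,\dots,\lceil\log_2q\rceil$, obtain $\tilde F^l$ by clipping each entry of $A_3\hat S_{k_l}$ to within $t_{l-1}$ of the corresponding entry of $\tilde F^{l-1}$. Return the last matrix, denoted $\tilde F$.

**The estimator $\hat X$.** If $D<12$, set $\hat X=0$. Otherwise let $T$ be the largest integer with $12\cdot2^T\le D$. In each row with fewer than $D/2$ observations, replace the data by $\lceil D/2\rceil$ uniform columns with fair random labels. Set $P=0$. For $s=0,\dots,T$, with $q=2^s$, do the following.

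1. Take the first $3q$ unused observations of every row. Replace a label $Y$ at position $(i,j)$ by
$$Z=w_{ij}\,(Y-\tau(P_{ij})),\qquad w=\frac{\cosh^3(P/2)}{2\cosh^3(\gamma/2)}.$$
2. Run the smoothing routine. Let $\hat X_{ij}$ minimize $|w_{ij}(\tau(x)-\tau(P_{ij}))-\tilde F_{ij}|$ over $x\in[-\gamma,\gamma]$.
3. Replace $P$ by the point of $K_{\max}$ closest to $\hat X$ in $|\cdot|_6$.

The output is the last $\hat X$. The procedure solves $O(\log^2D)$ convex programs over semidefinite-representable sets, so it runs in polynomial time. Optimization errors of order $1/n$ do not affect the bounds below, and we treat the solutions as exact.

The set $\mathcal S_k$ is a variant of the Fantope (Vu et al., 2013), with a bound on each leverage score in the spirit of Bach (2013). The successive clipping is a form of the method of Lepski (1990).

## 3 Misclassification excess risk bounds

Our bounds involve the two rates
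$$\psi_1=\frac Mn\log\frac{en}M,\qquad \psi_2=\frac{(Mm)^{1/4}}{\sqrt n}=\Big(\frac mM\Big)^{1/4}\sqrt{\frac Mn}.$$

### 3.1 Misclassification excess risk bound

**Theorem 1.** *There is a constant $C$, depending only on $\gamma$ and $r$, such that for all $X^*\in K_{\max}$ and $t>0$,*
$$\mathbb P\big(|\hat X_\omega-X^*_\omega|>t\big)\le C\Big(\frac{\psi_1}{t^4}+\frac{\psi_2}{t^2}\Big)\tag{2}$$
*and*
$$\operatorname{excess}(\operatorname{sign}\hat X)\le t\,\mathbb P(0<|X^*_\omega|\le t)+C\Big(\frac{\psi_1}{t^3}+\frac{\psi_2}t\Big).\tag{3}$$

**Remark 1.** A smoother of effective dimension $k$ has squared bias of order $1/k$ and variance of order $k/D$. The Frobenius loss balances these at $k=\sqrt D$. To predict signs, it is enough that the noise rarely exceeds the margin, which allows $k$ of order $D/\log D$. The diagonal constraint in $\mathcal S_k$ gives this control in every column. Learning the smoother adds an error of order $k\psi_2^2$, and this produces the second term.

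**Remark 2.** Suppose that $\mathbb P(0<|X^*_\omega|\le t)=O(t^\alpha)$, the margin condition used by Audibert and Tsybakov (2007). Optimizing (3) gives the rate $\psi_1^{(\alpha+1)/(\alpha+4)}+\psi_2^{(\alpha+1)/(\alpha+2)}$. For $\alpha=0$, this recovers the rate $(d/n)^{1/4}$ of Mai (2023, Theorem 1), up to a logarithmic factor.

### 3.2 Improved bounds with low-noise assumption

**Assumption (LN).** For some $c>1$, every entry satisfies $X^*_{ij}=0$ or $|f(X^*_{ij})-\frac12|\ge\frac1{2c}$.

This is the assumption of Mai (2023). We write $K^c_{\max}$ and $K^c_*$ for the matrices of $K_{\max}$ and $K_*$ that satisfy it. By (1) and Markov's inequality, $\operatorname{sign}\hat X^{(2)}$ has excess risk $O(\sqrt{M/n})$ on $K^c_{\max}$.

**Theorem 2.** *For all $X^*\in K^c_{\max}$,*
$$\operatorname{excess}(\operatorname{sign}\hat X)\le C\Big(c^3\,\frac Mn\log\frac{en}M+c\,\frac{(Mm)^{1/4}}{\sqrt n}\Big),$$
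*where $C$ depends only on $\gamma$ and $r$.*

The estimator does not use $c$. As an example, for $M=m^2$ and $n=m^{5/2}$, the bound improves from $m^{-1/4}$ to $m^{-1/2}\log m$.

In the remaining results, $\gamma$, $r$ and $c$ are fixed and satisfy
$$c\ge3/\tau(\gamma).\tag{4}$$
This condition leaves room between the margin and the bound on the entries. The next theorem shows that a better analysis of $\hat X^{(2)}$ could not give Theorem 2.

**Theorem 3.** *Assume (4), and let $D\to\infty$ with $D^2=o(m)$ and $m^2=o(M)$. There are matrices $X^*\in K^c_{\max}$ and a constant $c_0>0$ such that, eventually,*
$$\operatorname{excess}(\operatorname{sign}\hat X^{(2)})\ge c_0\sqrt{M/n}.$$

In this regime $\psi_2\le\psi_1$, so $\operatorname{sign}\hat X$ has excess risk $O(\psi_1)$.

### 3.3 Sharp rate

**Theorem 4.** *Assume (4) and $256M\le n\le Mm$. With constants depending only on $\gamma$, $r$ and $c$,*
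$$\inf_{\hat\eta}\sup_{K^c_{\max}}\operatorname{excess}(\hat\eta)\asymp\frac Mn\log\frac{en}M,\qquad\text{whereas}\qquad\inf_{\hat\eta}\sup_{K^c_*}\operatorname{excess}(\hat\eta)\ge\frac1{32c}\sqrt{\frac Mn}.$$
*In particular, $\operatorname{sign}\hat X$ is minimax optimal on $K^c_{\max}$ when $n\le M\sqrt{M/m}$. This covers all the above sample sizes if $M\ge m^3$.*

**Remark 3.** The two balls have the same estimation rate but different classification rates. Moreover, the logarithm that Mai (2023) removes for exact low rank cannot be removed on the max-norm ball. The proof of the minimax rate adapts Maurey's sampling argument and the approach of Massart and Nédélec (2006). Its upper bound uses an exhaustive search.

### 3.4 The limits of polynomial-time methods

To examine $\psi_2$, we use the following *hidden block problem*. Let $u\in\{0,\pm1\}^M$ and $v\in\{0,\pm1\}^m$ have independent symmetric coordinates, each nonzero with probability $\varepsilon$. We observe $2n$ independent uniform positions, with conditionally independent labels $\xi_t\in\{\pm1\}$. Under $H_0$ the labels are fair. Under $H_1$ a label at $(i,j)$ has mean $\lambda u_iv_j$, where $\lambda=2/(c-1)$.

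**Theorem 5.** *Assume (4) and fix $\delta\in(0,1/12)$. Let $M\to\infty$ with $M\le n\le M^{-\delta}m\sqrt{Mm}$, and put $\varepsilon=M^{-\delta}\psi_2$.*

*(i) A polynomial-time classifier with worst-case excess risk $o(\varepsilon)$ on $K^c_{\max}$ yields a randomized polynomial-time test for the hidden block problem whose two error probabilities tend to zero.*

*(ii) Let $\Phi$ be a polynomial of degree at most $M^{\delta/3}$ in the labels, with coefficients depending arbitrarily on the positions. Then $|\mathbb E_1\Phi-\mathbb E_0\Phi|\le o(1)\sqrt{\operatorname{Var}_0\Phi}$, uniformly in $\Phi$.*

**Remark 4.** If the hidden block problem is hard, Theorems 2, 4 and 5 identify the optimal polynomial-time rate in this range as $\psi_1+\psi_2$, up to the factor $M^\delta$. Part (ii) is the usual low-degree evidence for hardness (Kunisky et al., 2019). It is not a proof of hardness.

For square matrices, a standard assumption suffices. The *planted clique conjecture* states that, if $k\le N^{1/2-\Omega(1)}$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a random $k$-clique added, with both errors tending to zero (see Brennan et al., 2018).

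**Theorem 6.** *Assume the planted clique conjecture. Fix $\delta\in(0,1/12)$ and $c\ge9/\delta$ satisfying (4). Let $m=M\to\infty$ and $n=\lfloor M^{2-\delta}\rfloor$. Then no polynomial-time classifier has worst-case excess risk $o\big((d/n)^{1/2+\delta/(1-\delta)}\big)$ on $K^c_{\max}$.*

Since $\delta$ is arbitrary, $1/2$ is then the best exponent of $d/n$ that an efficient method can guarantee for all shapes and all fixed $c$.

## 4 Conclusion

On the max-norm ball, the square root in the low-noise bound is statistically unnecessary. For sufficiently tall matrices it is a defect of constrained maximum likelihood, and a different convex procedure reaches the minimax rate. For square matrices it cannot be improved in general by an efficient method, assuming the planted clique conjecture.

Three questions remain. Our constant in Theorem 1 is at most $\exp(C_\gamma\sqrt r)$, and we have not determined the optimal dependence on $r$. Outside the setting of Theorem 6, hardness rests on the hidden block problem. Finally, we do not know the best polynomial-time rate when $n$ exceeds both $M\sqrt{M/m}$ and $m\sqrt{Mm}$.

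## Appendix: Proofs

Put $b=1/c$ and $h=\tau^{-1}(b)\ge2b$. Then (LN) says that nonzero entries have modulus at least $h$. Under (4), put $h'=\tau^{-1}(3b)$. Convexity gives $3h\le h'\le\gamma$. We also have $b<1/3$ and $h<\log2$.

We use two standard facts about the max-norm.

**(F1)** It is a norm, with $\|\mathbf 1\|_{\max}=1$ and $\|A\|_*\le\sqrt{Mm}\,\|A\|_{\max}$. For a positive semidefinite matrix it equals the largest diagonal entry. Tensoring the factors shows that $\|A\circ B\|_{\max}\le\|A\|_{\max}\|B\|_{\max}$. Hence $\|g(A)\|_{\max}\le\sum_j|a_j|\,\|A\|_{\max}^j$ for every entire function $g(x)=\sum_ja_jx^j$.

**(F2)** (Grothendieck's inequality; see Srebro & Shraibman, 2005.) Every matrix of max-norm at most $1$ lies in $2\operatorname{conv}\{xy^\top:x,y\text{ sign vectors}\}$.

### A.1 The smoothing routine

In this subsection all input pairs are independent, $J$ is uniform, and $\mathbb E[Z\mid J=j]=F_{ij}$ in row $i$. We assume that
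$$F=G+H,\qquad\|G\|_{\max}\le\Lambda,\qquad\Lambda\ge1.$$
The matrices $W_s=A_s-F$ are independent, and each has independent centered rows.

**Lemma 1.** *For every $k>0$,*
$$\mathbb E|F-F\hat S_k|_2^2\le3\Lambda^2/k+3|H|_2^2+8k\nu^2 .$$

*Proof.* For $S\in\mathcal S_k$, let $L(S)=\operatorname{tr}(F(I-S)F^\top)$. Since $(I-S)^2\preceq I-S$, we have $\|F-FS\|_F^2\le L(S)$.

Write $G=UV^\top$, where the rows of $U$ have norm at most $\Lambda$ and those of $V$ have norm at most $1$. Put $a=k/m$ and
$$S^\circ=I-(I+aVV^\top)^{-1}.$$
Then $0\preceq S^\circ\preceq I$ and $S^\circ\preceq aVV^\top$, so $S^\circ\in\mathcal S_k$. Also $V^\top(I-S^\circ)V\preceq I/a$. Therefore
$$\frac{L(S^\circ)}{Mm}\le\frac{2\Lambda^2}k+2|H|_2^2.\tag{5}$$

Expand $\operatorname{tr}(A_1SA_2^\top)=\operatorname{tr}(FSF^\top)+\mathcal N(S)$, where
$$\mathcal N(S)=\langle FS,W_1+W_2\rangle+\langle S,W_1^\top W_2\rangle .$$
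Since $\hat S_k$ is a maximizer and $\mathbb E\,\mathcal N(S^\circ)=0$,
$$\mathbb EL(\hat S_k)\le L(S^\circ)+\mathbb E\sup_{S\in\mathcal S_k}\mathcal N(S).$$

*Linear terms.* Each row of $W_s$ has expected squared norm at most $m^2/q$. So $\mathbb E\|W_s^\top B\|_F^2\le(m^2/q)\|B\|_F^2$ for every deterministic $B$ with $M$ rows. Using $\|S\|\le1$ and $\|S\|_F^2\le\operatorname{tr}S\le k$, we get
$$\langle GS,W_s\rangle=\langle SV,W_s^\top U\rangle\le\sqrt m\,\|W_s^\top U\|_F,\qquad\langle HS,W_s\rangle\le\sqrt k\,\|W_s^\top H\|_F .$$
As $\sqrt{m/(Mq)}\le\nu$, it follows that
$$\frac{\mathbb E\sup_S\langle FS,W_1+W_2\rangle}{Mm}\le2\nu\big(\Lambda+\sqrt k\,|H|_2\big)\le\frac{\Lambda^2}k+|H|_2^2+2k\nu^2.\tag{6}$$

*Quadratic term.* Fix sign vectors $x,y$. By Hoeffding's lemma, the independent variables $\alpha_i=(W_1x)_i$ and $\beta_i=(W_2y)_i$ are sub-Gaussian with variance proxy $\sigma^2=m^2/q$. For $\mu^2\sigma^4\le1/2$,
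$$\mathbb Ee^{\mu\alpha_i\beta_i}\le\mathbb Ee^{\mu^2\sigma^2\alpha_i^2/2}\le(1-\mu^2\sigma^4)^{-1/2}\le e^{\mu^2\sigma^4}.$$
Choose $\mu\sigma^2=\sqrt{m/(2M)}$. There are $4^m$ pairs $(x,y)$, so
$$\mathbb E\max_{x,y}x^\top W_1^\top W_2y\le\frac{m\log4+m/2}{\mu}\le3\sigma^2\sqrt{Mm}.$$
Since $\|S\|_{\max}\le k/m$, (F2) gives
$$\frac{\mathbb E\sup_S\langle S,W_1^\top W_2\rangle}{Mm}\le6k\nu^2.\tag{7}$$
Adding (5), (6) and (7) proves the lemma. ∎

**Lemma 2.** *There is an absolute constant $C_0$ such that, for all $t>0$,*
$$\mathbb P(|\tilde F_\omega-F_\omega|>t)\le C_0\Big(\frac{\Lambda^2\log(eq)}{q\,t^4}+\frac{\Lambda^2\nu+|H|_2^2}{t^2}\Big),\tag{8}$$
*and*
$$\mathbb E|\tilde F-F|_6^6\le C_0\Big(\frac{\Lambda^2\log(eq)}q+\Lambda^2\nu+|H|_2^2\Big).\tag{9}$$

*Proof.* For $S\in\mathcal S_k$ we have $\|S\|_\infty\le k/m$ and $(S^2)_{jj}\le k/m$. Hence $(W_3S)_{ij}$ is a sum of independent centered terms bounded by $2k/q$, with total variance at most $k/q$. Bernstein's inequality gives
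$$\mathbb P(|(W_3S)_{ij}|>t)\le2e^{-qt^2/(4k)},\qquad 0<t\le1 .$$
As $\hat S_{k_l}$ is independent of $W_3$, we obtain $\mathbb P(|(W_3\hat S_{k_l})_\omega|>t_l/2)\le1/q$.

Let $p(t)$ denote the expression in parentheses in (8). Apply Markov's inequality and Lemma 1 to $F-F\hat S_{k_l}$, using $k_l\nu^2\le\nu$ and $1/k_l\le16\log(eq)/(qt_l^2)+\nu$. This gives, for an absolute constant $C$,
$$\mathbb P\big(|(A_3\hat S_{k_l})_\omega-F_\omega|>t_l\big)\le C\,p(t_l).\tag{10}$$

Suppose that none of the events in (10) occurs at levels $1,\dots,l$. We have $|\tilde F^0_\omega-F_\omega|\le1=t_0$. By induction, each of the first $l$ clipping intervals contains $F_\omega$, and $|\tilde F^l_\omega-F_\omega|\le t_l$. The later steps move the entry by at most $2t_l$ in total. Hence
$$\mathbb P(|\tilde F_\omega-F_\omega|>3t_l)\le C\sum_{1\le s\le l}p(t_s)\le\tfrac43C\,p(t_l).$$
Taking $l=0$ shows that the error never exceeds $3$. By monotonicity, (8) holds for $t\ge3/q$. For $t<3/q$ it is trivial once $C_0\ge81$. Integrating (8) against $6t^5\,dt$ on $[0,3]$, and enlarging $C_0$, gives (9). ∎

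### A.2 Proofs of Theorems 1 and 2

Since $\|\hat X-X^*\|_\infty\le2\gamma$, it suffices to prove (2) for $t\le2\gamma$ and $D\ge12$.

A given row has fewer than $D/2$ observations with probability at most $e^{-D/8}\le8\psi_1$. The contribution of such rows is therefore absorbed in (2). Condition on the row indices of all observations. The modified data then follow the model for the matrix $X\in K_{\max}$ obtained from $X^*$ by setting these rows to zero. The procedure uses $3(2^{T+1}-1)\le D/2$ observations per row, so every round has fresh independent data.

Consider one round and condition on its initial matrix $P$. We have $|Z|\le1$ and $F=w\circ(\tau(X)-\tau(P))$. We must decompose $F$ as in Section A.1. Fact (F1) does not apply to $\tau$, which has poles, and the weight $w$ is chosen to get around this.

In the next three displays all operations are entrywise. Put $a=\cosh(P/2)$, $a'=\cosh(X/2)$ and $\kappa=1/(2\cosh^3(\gamma/2))$. Then
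$$F=\kappa\sinh\Big(\frac{X-P}2\Big)\frac{a^2}{a'}=\kappa\sinh\Big(\frac{X-P}2\Big)\Big[2a-a'+\frac{(a-a')^2}{a'}\Big].$$
For $\theta>0$, choose a polynomial $\pi$ with $|\pi(x)-1/\cosh(x/2)|\le\theta$ on $[-\gamma,\gamma]$, and set
$$G=\kappa\sinh\Big(\frac{X-P}2\Big)\big[2a-a'+(a-a')^2\pi(X)\big],\qquad H=F-G.$$
Both $X$ and $P$ belong to $K_{\max}$. By (F1), $\|G\|_{\max}\le\Lambda$ for some $\Lambda=\Lambda(\gamma,r,\theta)\ge1$. Moreover,
$$|H|\le C_\gamma\,\theta\,|X-P|^3 .$$
Here and below, $C_\gamma$ depends only on $\gamma$.

The map $x\mapsto w_{ij}(\tau(x)-\tau(P_{ij}))$ has derivative at least $\kappa\tau'(\gamma)$ on $[-\gamma,\gamma]$. Step 2 therefore gives
$$|\hat X_{ij}-X_{ij}|\le C_\gamma|\tilde F_{ij}-F_{ij}|.\tag{11}$$
Since $X\in K_{\max}$, Step 3 at most doubles the error in $|\cdot|_6$.

Let $E_s$ be the value of $\mathbb E|P-X|_6^6$ after round $s$, with $E_{-1}\le\gamma^6$. Put
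$$\varphi_s=2^{-s}\log(e2^s)+(m/M)^{1/4}2^{-s/2}.$$
By (9), (11) and the bound on $H$,
$$E_s\le C_\gamma\big(\Lambda^2\varphi_s+\theta^2E_{s-1}\big).$$
Fix $\theta=\theta(\gamma)$ so that $C_\gamma\theta^2\le1/4$. Since $\varphi_0\ge1$ and $\varphi_{s-1}\le2\varphi_s$, induction gives $E_s\le C\varphi_s$, where $C$ depends only on $\gamma$ and $r$.

In the last round, we thus have $\mathbb E|H|_2^2\le C\varphi_T$. Also $D/24<q\le D$, so $\log(eq)/q\le24\psi_1$ and $\nu\le5\psi_2$. By (8) and (11),
$$\mathbb P(|\hat X_\omega-X_\omega|>t)\le C\big(\psi_1t^{-4}+(\psi_1+\psi_2)t^{-2}\big).$$
As $t\le2\gamma$, this proves (2).

Let $\zeta=|\hat X_\omega-X^*_\omega|$. On a misclassified entry, $|\tau(X^*_\omega)|\le|X^*_\omega|\le\zeta$. Hence
$$\operatorname{excess}(\operatorname{sign}\hat X)\le t\,\mathbb P(0<|X^*_\omega|\le t)+t\,\mathbb P(\zeta>t)+\int_t^\infty\mathbb P(\zeta>s)\,ds,$$
and (3) follows from (2). Theorem 2 is (3) with $t=1/c<h$. ∎

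### A.3 Proof of Theorem 3

The idea is that the estimator spends its spare max-norm on fitting noise, which gains more likelihood than fitting small blocks.

Put $N=\sqrt{Mm}$, $\sigma^2=1-b^2$ and $k=\lceil4\rho\sqrt D/(\sigma h)\rceil$. Let $\Gamma$ be the $0/1$ matrix with $k$ diagonal blocks of ones, each of size $\lfloor M/k\rfloor\times\lfloor m/k\rfloor$. Then $\|\Gamma\|_{\max}=1$ and $\|\Gamma\|\le N/k$. Take
$$X^0=-h\mathbf 1,\qquad X^*=X^0+2h\Gamma\in K^c_{\max},\qquad\Delta=\hat X^{(2)}-X^0 .$$
Write $\omega_t=(i_t,j_t)$, $Z_t=Y_t+b$ and $A=n^{-1}\sum_tZ_te_{i_t}e_{j_t}^\top$. Then $|Z_t|\le2$, $\mathbb EA=2b\Gamma/N^2$, and $\mathbb E[Z_t^2\mid\omega_t]=\sigma^2+4b^2\Gamma_{\omega_t}$. By Taylor's formula, the log-likelihood $\ell$ satisfies
$$\tfrac2n\big(\ell(X)-\ell(X^0)\big)=\langle A,X-X^0\rangle-Q(X),\qquad0\le Q(X)\le\frac1{4n}\sum_t(X-X^0)_{\omega_t}^2 .$$

*Step 1: the gain from fitting noise.* Call a row good if none of its entries is observed twice and its sum of $Z_t^2$ is at least $\sigma^2D-D^{2/3}$. This sum has mean at least $\sigma^2D$ and variance at most $16D$. Since $D^2=o(m)$, each row is good with probability $1-o(1)$.

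Let $B$ have the good rows of $A$, normalized to unit length, and zeros elsewhere. Then $\|B\|_{\max}\le1$ and $\|B\|_\infty=O(D^{-1/2})$. So $X'=X^0+(\rho-h)B$ eventually lies in $K_{\max}$. We have $Q(X')\le\rho^2/(4D)$ and $\langle A,B\rangle\ge(\sigma-o_P(1))/\sqrt D$. Comparing $\hat X^{(2)}$ with $X'$ yields
$$\langle A,\Delta\rangle\ge\frac{(\rho-h)\sigma-o_P(1)}{\sqrt D}.\tag{12}$$

*Step 2: the nuclear norm of $\Delta$.* By (1) and $k\to\infty$, we have $\|\Delta\|_F=o_P(N)$. Let $\Pi_1,\Pi_2$ be the projections on the constant vectors of $\mathbb R^M,\mathbb R^m$. Put
$$\Delta'=(I-\Pi_1)\Delta(I-\Pi_2)=(I-\Pi_1)\hat X^{(2)}(I-\Pi_2).$$
Deleting off-diagonal blocks does not increase the nuclear norm, so $\|\Delta'\|_*+\|\Pi_1\hat X^{(2)}\Pi_2\|_*\le\rho N$. The second term is at least $hN-\|\Delta\|_F$. Also $\Delta-\Delta'$ has rank at most two and Frobenius norm at most $\|\Delta\|_F$. Thus
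$$\|\Delta\|_*\le(\rho-h+o_P(1))N.\tag{13}$$

*Step 3: an operator norm bound.* Write $W=A-\mathbb EA=n^{-1}\sum_tw_t$, where the $w_t$ are independent and centered, with $\|w_t\|_F\le4$. We have
$$\mathbb E\,w_1^\top w_1\preceq\frac{\sigma^2+o(1)}m\,I,\qquad\mathbb E\|w_1^\top w_2\|_F^2\le\frac{16}M .$$
The second bound holds because two observations share a row with probability $1/M$, and centering only reduces the second moment. Off-diagonal terms of $W^\top W$ that come from different unordered pairs are uncorrelated. Therefore
$$\|W^\top W-\mathbb EW^\top W\|_F=O_P\big(n^{-3/2}+n^{-1}M^{-1/2}\big).$$
Since $m^2=o(M)$, this gives $N^2\|W\|^2\le(\sigma^2+o_P(1))/D$. Furthermore, $\mathbb E\|\Gamma^\top W\|_F^2\le4m/n=o(D^{-2})$. Using $A+\Gamma/N^2=W+(1+2b)\Gamma/N^2$, we obtain
$$N^2\|A+\Gamma/N^2\|^2\le N^2\|W\|^2+4\|\Gamma^\top W\|+\frac4{k^2}\le\frac{\sigma^2+o_P(1)}D+\frac4{k^2}.\tag{14}$$

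*Step 4: conclusion.* Bound $\langle A+\Gamma/N^2,\Delta\rangle$ by trace duality, using (13) and (14), and subtract (12). This gives
$$\frac{\langle\Gamma,\Delta\rangle}{N^2}\le\frac{2\rho\sqrt D}{\sigma k^2}+o_P(D^{-1/2})\le\frac{h/2+o_P(1)}k .$$
The blocks contain $(1-o(1))N^2/k$ entries, so the average of $\Delta$ over them is at most $h/2+o_P(1)$. On these entries $\Delta\ge h$ when the prediction is correct, and $\Delta\ge h-\gamma$ always. Hence a proportion at least $h/(2\gamma)-o_P(1)$ of them is misclassified. The excess risk is at least $(bh/(2\gamma)-o(1))/k$, which is of order $D^{-1/2}$. ∎

### A.4 Proof of Theorem 4

*Upper bound on $K^c_{\max}$.* Let $g^*\in\{0,\pm1\}^{M\times m}$ be the sign pattern of $X^*$, with zeros retained. Put $k=\lceil32(\rho/h)^2\log(eD)\rceil$. Consider all matrices $(2\rho/k)\sum_{l\le k}x_ly_l^\top$, where $x_l,y_l$ are sign vectors. Round their entries of modulus below $h/2$ to $0$, and the others to their sign. This gives a class $\mathcal G$ of size at most $2^{kd}$.

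By (F2), we may draw the $x_ly_l^\top$ independently with mean $X^*/(2\rho)$. By Hoeffding's inequality, each entry is then rounded to a value other than that of $g^*$ with probability at most $2e^{-kh^2/(32\rho^2)}\le1/D$. So some $g^\circ\in\mathcal G$ differs from $g^*$ on a proportion at most $1/D$ of the entries.

Let $\hat g$ minimize $\sum_t(Y_t-bg_{\omega_t})^2$ over $\mathcal G$. For one observation $(\omega,Y)$, put
$$\zeta_g=(Y-bg_\omega)^2-(Y-bg^*_\omega)^2,\qquad\mathcal E(g)=\mathbb E\zeta_g .$$
By (LN), $(g^*_\omega-g_\omega)(\tau(X^*_\omega)-bg^*_\omega)\ge0$. Expanding the square gives $\mathcal E(g)\ge b^2\,\mathbb P(g_\omega\ne g^*_\omega)$. Also $|\zeta_g|\le4\cdot1\{g_\omega\ne g^*_\omega\}$, so $\mathbb E\zeta_g^2\le16\,\mathcal E(g)/b^2$.

Take $\mu=b^2/32$. The inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, gives $\mathbb Ee^{-\mu\zeta_g}\le e^{-\mu\mathcal E(g)/2}$. Consequently
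$$\mathbb E\max_{g\in\mathcal G}\Big(\frac n2\,\mathcal E(g)-\sum_t\zeta_{g,t}\Big)\le\frac{kd\log2}\mu .$$
Since $\sum_t\zeta_{\hat g,t}\le\sum_t\zeta_{g^\circ,t}$ and $\mathcal E(g^\circ)\le4/D$, we conclude that
$$\operatorname{excess}(\operatorname{sign}\hat g)\le\frac{\mathbb E\,\mathcal E(\hat g)}{b^2}\le\frac2{b^2}\Big(\frac{kd\log2}{\mu n}+\frac4D\Big)=O(\psi_1).$$

*Lower bound on $K^c_{\max}$.* Let $k=\lceil2D/\log D\rceil$, so that $16\le\sqrt D\le k\le m$. Fix $k$ disjoint groups of $\lfloor m/k\rfloor$ columns. Each row independently picks a uniform group, and equals $h$ on that group and $-h$ elsewhere. The resulting matrix has max-norm at most $3h$, so it lies in $K^c_{\max}$.

Fix a row and condition on the others. The Kullback–Leibler divergence to the model in which this row is constantly $-h$ is at most
$$\frac{Dhb}k\le\frac{\log D}8\le\frac{\log k}4 .$$
By Fano's inequality, every guess of its group is wrong with probability at least $1/2$. A classifier with fewer than $\lfloor m/k\rfloor$ wrong signs in the row identifies the group. So the average excess risk is at least $b\lfloor m/k\rfloor/(2m)\ge b/(4k)$, which is of order $\psi_1$.

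*Lower bound on $K^c_*$.* Take $k=\lfloor\sqrt D\rfloor$ disjoint groups of $\lfloor m/D\rfloor$ columns. Give each (row, group) cell an independent uniform value $\pm h$, and set the other entries to zero. Then
$$\|X\|_*\le\sqrt k\,\|X\|_F\le hk\sqrt{Mm/D}\le h\sqrt{Mm},$$
so $X\in K^c_*$. Each cell is unobserved with probability at least $(1-1/n)^n\ge1/4$. Each of its entries is therefore misclassified with probability at least $1/8$. The cells cover a proportion at least $1/(4\sqrt D)$ of the matrix, which gives the bound $b/(32\sqrt D)$.

Finally, $n\le M\sqrt{M/m}$ is equivalent to $\psi_2\le M/n$. The last assertion thus follows from Theorem 2. ∎

### A.5 Proof of Theorem 5

*Part (i).* We add blocks of our own so that the hidden block is one among many exchangeable ones. Kothari et al. (2023) use this device for the recovery of several planted cliques.

The assumptions imply $m^3\ge M$ and $\varepsilon\le M^{-\delta}$, and also
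$$\varepsilon m\ge M^{-\delta}\sqrt m\to\infty,\qquad n\varepsilon^3\ge M^{-3\delta}(Mm)^{1/4}\to\infty .$$

Put $k=\lfloor1/\varepsilon\rfloor$ and $\varepsilon'=\varepsilon/(1+k\varepsilon)\in[\varepsilon/2,\varepsilon]$. Independently for every row and column, assign each of the colours $1,\dots,k$ with probability $\varepsilon'$, together with a uniform sign. With the remaining probability, call the row or column *free*.

Under $H_1$, give a free row $i$ with $u_i\ne0$ the colour $0$ and the sign $u_i$, and do the same for the columns. This last assignment is used only in the analysis. Since $(1-k\varepsilon')\varepsilon=\varepsilon'$, the $k+1$ colours are exchangeable. Under either hypothesis, let $B_{ij}$ be the product of the two signs if row $i$ and column $j$ share a colour, and $0$ otherwise. Then $\|B\|_{\max}\le1$.

Modify the first $n$ observations as follows. Keep the label if its row and column are both free. Otherwise $B_{ij}$ is known, and we redraw the label with mean $\lambda B_{ij}$. Finally, overwrite each label by $-1$ with probability $b$. Given $B$, the new labels are independent, with means $-b+2bB_{ij}$. They therefore follow the logistic model with
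$$X=-h\mathbf 1+\frac{h+h'}2\,B-\frac{h'-3h}2\,B\circ B .$$
This matrix takes the values $-h,h,-h'$ where $B$ equals $0,1,-1$. By (F1), $\|X\|_{\max}\le h'\le\gamma$. Hence $X\in K^c_{\max}$.

Run the classifier on these observations. All entries satisfy $|\tau(X_{ij})|\ge b$, so the expected number of wrong signs is $o(\varepsilon Mm)$. Under $H_1$, exchangeability shows that the expected number of wrong signs in the block of colour $0$ is $o(\varepsilon Mm)/(k+1)=o(\varepsilon^2Mm)$.

Let $\mathcal A$ be the set of entries with free row and free column that are predicted as $+1$. Under both hypotheses, $\mathbb E|\mathcal A|\le(o(\varepsilon)+\varepsilon^2)Mm$. Using the unmodified second half of the sample, compute
$$\Psi=\frac1n\sum_{t>n}\xi_t\,1\{\omega_t\in\mathcal A\}.$$
Given $\mathcal A$, $u$ and $v$, its variance is at most $|\mathcal A|/(nMm)$. So $\Psi$ is within $O_P(\sqrt{\varepsilon/n})=o_P(\varepsilon^2)$ of its conditional mean.

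Under $H_0$ this mean is zero. Under $H_1$, the block of colour $0$ has $(1+o_P(1))\varepsilon'^2Mm/2$ positive entries, because $\varepsilon m\to\infty$. The mean is then
$$\frac\lambda{Mm}\sum_{(i,j)\in\mathcal A}u_iv_j=\frac{\lambda\varepsilon'^2}2+o_P(\varepsilon^2)\ge\frac{\lambda\varepsilon^2}8-o_P(\varepsilon^2).$$
The test that rejects $H_0$ when $\Psi>\lambda\varepsilon^2/16$ has vanishing errors.

*Part (ii).* Put $L=M^{\delta/3}$. The likelihood ratio is $\mathbb E_{u,v}\prod_t(1+\lambda\xi_tu_{i_t}v_{j_t})$. Under $H_0$, the monomials in the labels are orthonormal given the positions. Expanding and applying Cauchy–Schwarz gives $(\mathbb E_1\Phi-\mathbb E_0\Phi)^2\le\chi\operatorname{Var}_0\Phi$, where
$$\chi=\sum_{1\le l\le L}\binom{2n}l\lambda^{2l}\,\frac{\mathbb E\langle u,u'\rangle^l\ \mathbb E\langle v,v'\rangle^l}{(Mm)^l}$$
and $u',v'$ are independent copies of $u,v$.

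Odd moments vanish. In the expansion of $\mathbb E\langle u,u'\rangle^{2s}$, only partitions of the $2s$ factors into $j\le s$ even classes contribute, each by at most $(\varepsilon^2M)^j$. Hence
$$\mathbb E\langle u,u'\rangle^{2s}\le L^{2s}\max(1,\varepsilon^2M)^s\qquad(2s\le L),$$
and similarly for $v$.

Put $p=n/(Mm)\le M^{-\delta}\sqrt{m/M}$, so that $\varepsilon^2=M^{-2\delta}/(p\sqrt{Mm})$. Each of $p^2$, $p^2\varepsilon^2M$ and $p^2\varepsilon^4Mm$ is at most $M^{-2\delta}$. Since $\lambda<1$,
$$\chi\le\sum_{s\ge1}\Big(4p^2L^4\max(1,\varepsilon^2M)\max(1,\varepsilon^2m)\Big)^s\le\sum_{s\ge1}\big(4M^{-2\delta/3}\big)^s\to0 .$$
This proves (ii). ∎

### A.6 Proof of Theorem 6

Here $\varepsilon=M^{-\delta}\psi_2\sim M^{-(1+\delta)/2}\asymp(d/n)^{1/2+\delta/(1-\delta)}$. By Theorem 5(i), it suffices to reduce planted clique to the hidden block problem.

Given a graph on $N$ vertices, put $M=\lfloor N/\log N\rfloor$. We use the clique size $k=\lfloor\varepsilon N\rfloor$, which is eventually at most $N^{1/2-\delta/4}$. Take the first $M$ vertices as rows and the next $M$ as columns.

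Drawing $s$ balls from a two-colour urn of size $N$, with or without replacement, gives laws at total variation distance $O(s/N)$ (Diaconis & Freedman, 1980). As $|k/N-\varepsilon|\le1/N$, the clique indicators of our $2M$ vertices are within $o(1)$ of independent Bernoulli$(\varepsilon)$ variables.

A position may be sampled several times, so we turn each edge indicator into several labels, in the manner of Hajek et al. (2015). Let $L=\lceil2/\delta\rceil$, and let $Q_x$ be the law of $L$ independent signs with mean $x$. Since $c\ge9/\delta$, we have $\lambda\le\delta/4$ and $(1+\lambda)^L\le2$. Thus $2Q_0-Q_\lambda$ is a probability distribution.

For each row–column pair, draw $L$ labels from $Q_\lambda$ if the edge is present, and from $2Q_0-Q_\lambda$ otherwise. Given the clique, these vectors are independent. Their law is $Q_\lambda$ inside the clique and $Q_0$ elsewhere. Multiply the labels at $(i,j)$ by $s_is'_j$, where the $s_i$ and $s'_j$ are independent uniform signs.

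Now draw $2n$ uniform positions, and give each draw the next unused label of its position. Some position is drawn more than $L$ times with probability at most
$$M^2(2n/M^2)^{L+1}\le2^{L+1}M^{-\delta}\to0 .$$
Up to $o(1)$ in total variation, the output follows $H_0$ if the graph is $G(N,1/2)$, and $H_1$ if a clique was planted. ∎
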